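\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\su}{\overline{\sigma}}
\newcommand{\sd}{\underline{\sigma}}

\title{Efficient Estimation with Zero Fisher Information:\\ Slow Variation in Differentiable Normed-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero semiparametric Fisher information rules out regular estimation at root-n rate. This paper asks when a best estimator exists nonetheless. I consider real parameters of i.i.d.\ models indexed by a normed space, under a differentiability condition that holds, for instance, for affine functionals of linear models with bounded scores. Information is regularized by adding $t^2$ times the squared norm of the perturbation. The main result is that a regular estimator with smallest asymptotic mean squared error exists, at some rate, if and only if the regularized information $\I(t)$ is slowly varying at zero. Here regularity is required along all contiguous alternatives that converge in norm, and estimators may be randomized and tailored to the base point. The same condition is necessary and sufficient for the local minimax risk to have a nontrivial limit. The efficiency bound is then $1/(n\I(n^{-1/2}))$. In linear models with a separable space of bounded scores, a single estimator attains it at every point of a ball where the condition holds. For a mean under bounded perturbations, the condition is membership in the domain of attraction of the normal law. I also obtain exact bounds of order $(\log n)/n$ in a logistic binary choice model and in a design with limited overlap.
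\end{abstract}

\section{Introduction}

Efficiency theory answers two questions about a parameter $\beta_0=\psi(\lambda_0)$ of a model $\{P_\lambda\colon\lambda\in\Lambda\}$: how small the estimation error can be, and which estimators make it that small. When semiparametric Fisher information $\I$ is positive, the convolution and local asymptotic minimax theorems give the bound $1/(n\I)$ \citep{hajek70,hajek72,lecam72}. \citet{vdv91} showed that $\I>0$ exactly when the gradient of $\psi$ belongs to the range of the adjoint score operator. \citet{perez26} extended this equivalence from Hilbert to normed spaces, in order to treat parameters with zero information, such as a mean with infinite variance or a density at a point.

For those parameters the theory ends with a negative statement. They do not all behave alike, however. Exact efficiency results at rate $\sqrt{(\log n)/n}$ are known for analytic densities \citep{gl96} and for Wicksell's problem \citep{gj95,gl98,gjv24}. In problems with finite smoothness, by contrast, every point can be a point of superefficiency \citep{blz97}. Fisher information is zero in both groups, so it cannot tell them apart.

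This paper identifies the property that separates the two groups. With $A$ the score operator and $\dot\psi$ the gradient, define the regularized information
\begin{equation}\label{eq:info}
\I(t)\equiv\inf\big\{\norm{A\alpha}_2^2+t^2\norm{\alpha}^2\colon\ \dot\psi\alpha=1\big\},\qquad t>0 .
\end{equation}
It decreases to $\I$ as $t\downarrow0$. I assume that the errors in linearizing the model and the functional are small relative to the linear terms (Assumption~\ref{ass:diff}). Under this assumption,
\[
\text{an efficient estimator exists}\iff \I(2t)/\I(t)\to1\ \text{ as } t\downarrow0 .
\]
Efficient means smallest asymptotic mean squared error among estimators that are regular along contiguous alternatives converging in norm. Neither the rate nor the shape of the limit law is specified in advance. The same condition is equivalent to the existence of a nontrivial local minimax constant, a statement that does not involve regularity. It is also equivalent to an approximate form of the range condition. When it holds, the bound is $1/(n\I(n^{-1/2}))$, and all efficient estimators are asymptotically linear, normal and equivalent. These are local results, in which estimators may be randomized and tailored to $\lambda_0$. In linear models with a separable space of bounded scores, I construct one estimator that is efficient at all points of a ball where efficiency is possible, with uniformly valid Wald intervals.

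The result contains a classical criterion of probability theory. For a mean under bounded perturbations, positive information means finite variance. Slowly varying information turns out to mean attraction to the normal law. Thus the theorem extends the condition $\I>0$ in the same way that the L\'evy--Feller--Khintchine theorem extends the finite-variance central limit theorem.

Several strands of the literature are related. Minimax rates for linear functionals on convex models are given by a modulus of continuity \citep{dl91,pw19}. The function $\I(t)$ is a transform of such a modulus, and its dual form is the bias-variance trade-off of \citet{donoho94}. I claim no novelty for the rate. \citet{pfanzagl00} showed, in a range of nonparametric problems, that a locally uniform limit law is incompatible with an optimal rate polynomially slower than root-n. That is the closest antecedent of the necessity part, although his alternatives need not converge in a parameter norm. The closest antecedents of the sufficiency part are the papers on analytic densities and Wicksell's problem cited above. Like them, I use least favorable submodels that change with $n$. To my knowledge, a necessary and sufficient condition for efficiency at zero information is new.

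In econometrics, zero information has been studied by \citet{chamberlain86} and \citet{kt10}. \citet{escanciano22} introduces a different generalized information, which yields identification and bounds on rates. \citet{cl14} give inference methods for irregular functionals. The applications below add exact efficiency bounds for two models of the kind considered by \citet{kt10}.

Section~\ref{sec:setup} presents the setup and four examples. Section~\ref{sec:overview} explains the results informally, and Section~\ref{sec:main} states them. Section~\ref{sec:appl} solves the examples and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

\section{Setup and motivating examples}\label{sec:setup}

Let $(V,\norm{\cdot})$ be a normed space. The data $X_1,\dots,X_n$ are i.i.d.\ from $P_\lambda$, $\lambda\in\Lambda\subseteq V$, with density $p_\lambda$ with respect to a $\sigma$-finite measure $\mu$. The functional of interest is $\psi\colon\Lambda\to\R$. I place the base point at $\lambda_0=0$ and write $\beta_0\equiv\psi(0)$. The norm of $L_2(P_0)$ is $\norm{\cdot}_2$.

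\begin{ass}\label{ass:diff}
$\Lambda$ contains a neighborhood of $0$. There are continuous linear maps $A\colon V\to L_2(P_0)$ and $\dot\psi\colon V\to\R$, with $\dot\psi\neq0$, such that, as $\norm{\alpha}\to0$,
\begin{align}
\big\lVert\sqrt{p_\alpha}-\sqrt{p_0}-\tfrac12A\alpha\sqrt{p_0}\big\rVert_{L_2(\mu)}&\le o(1)\,\norm{A\alpha}_2,\label{eq:dqm}\\
|\psi(\alpha)-\beta_0-\dot\psi\alpha|&\le o(1)\,\big(\norm{A\alpha}_2+|\dot\psi\alpha|\big).\label{eq:dpsi}
\end{align}
\end{ass}

This is stronger than the pathwise differentiability in \citet{perez26}. It is a form of the tangential cone condition for nonlinear inverse problems \citep[see][]{ccln14}. It holds in regular parametric models, for functionals with a nonzero derivative. It also holds in every \emph{linear model}, by which I mean that, near $0$,
\begin{equation}\label{eq:linear}
p_\alpha=p_0\,(1+A\alpha),\qquad\psi(\alpha)=\beta_0+\dot\psi\alpha,
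\end{equation}
with $A\colon V\to L_\infty(P_0)$ and $\dot\psi\ne0$ continuous and linear. This follows from $|\sqrt{1+y}-1-y/2|\le y^2/2$. The operator $A$ need not be one-to-one, and its range need not be closed.

An estimator is a sequence of possibly randomized statistics $T_n$. A rate is any positive sequence $r_n$. Let $H(\alpha)\equiv\norm{\sqrt{p_\alpha}-\sqrt{p_0}}_{L_2(\mu)}$.

\begin{dfn}
A sequence $\alpha_n$ is \emph{local} if $\norm{\alpha_n}\to0$ and $\sqrt nH(\alpha_n)=O(1)$. An estimator is \emph{regular} at rate $r_n$ with limit $L$ if, for every local sequence, $(T_n-\psi(\alpha_n))/r_n$ converges in law to $L$ under $P_{\alpha_n}^n$. If $0<\int z^2dL<\infty$, its \emph{asymptotic mean squared error} is $v_n\equiv r_n^2\int z^2dL$. Such an estimator is \emph{efficient} if $\limsup_n v_n/v_n'\le1$ whenever $v_n'$ is the asymptotic mean squared error of another regular estimator, at any rate.
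\end{dfn}

The usual definition of regularity involves only sequences $\alpha/\sqrt n$ with a fixed direction. That requirement has no force at slower rates, since $\beta_0$ plus independent noise of any order larger than $n^{-1/2}$ satisfies it. Directions must therefore be allowed to move with $n$. When $\I>0$, the efficient estimators just defined are the usual ones (Section~\ref{sec:exist}).

The following examples are linear models.

\begin{ex}[Average of a known transformation]\label{ex:mean}
Let $g\in L_1(P_0)$ be nonconstant. Take $V=\{\alpha\in L_\infty(P_0)\colon\E_0\alpha=0\}$, $A\alpha=\alpha$ and $\psi(\alpha)=\E_\alpha[g(X)]$.
\end{ex}

\begin{ex}[Density at a point]\label{ex:dens}
Let $P_0$ be a Borel law on a bounded metric space $(\mathcal X,d)$, with continuous density and $p_0(x)>0$. Suppose that $\pi(\varepsilon)\equiv P_0(d(X,x)\le\varepsilon)$ is positive for $\varepsilon>0$ and that $\pi(0)=0$. Let $V$ be the Lipschitz functions with $\E_0\alpha=0$, normed by the Lipschitz constant. Take $A\alpha=\alpha$ and $\psi(\alpha)=p_\alpha(x)$.
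\end{ex}

\begin{ex}[Binary choice]\label{ex:binary}
One observes $Z$ and $Y=\one\{U\le Z\}$. The regressor $Z$ has the standard logistic density $f$. The latent variable $U$ is independent of $Z$ and has density $f_0\,(1+\alpha)$, where $f_0\equiv f(\cdot-\beta_0)$. The target is the mean of $U$. The space $V$ consists of the continuous functions on $[-\infty,\infty]$ with $\int\alpha f_0=0$, under the supremum norm.
\end{ex}

\begin{ex}[Limited overlap]\label{ex:overlap}
One observes $(Z,D,DY)$, with $Z$ uniform on $[0,1]$. Given $Z=z$, the variables $D$ and $Y$ are independent Bernoulli with means $z^a$ and $m_0(z)+\alpha(z)$. Here $a>0$ is known and $m_0\colon[0,1]\to(0,1)$ is continuous. The target is $\E_\alpha[Y]$. For $s\in(0,1]$, let $V$ be the H\"older space of order $s$, normed by the supremum plus the H\"older constant. For $s=0$, let $V=\mathcal C[0,1]$.
\end{ex}

\begin{notation}
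The adjoint $A^*\colon L_2(P_0)\to V^*$ is given by $(A^*h)\alpha=\E_0[h\,A\alpha]$. The dual norm is also written $\norm{\cdot}$. I write $a_n\sim b_n$ if $a_n/b_n\to1$, and $*$ for convolution. The standard normal distribution function is $\Phi$. A positive monotone function $F$ is \emph{slowly varying} (at zero, unless stated otherwise) if $F(2t)/F(t)\to1$. In that case $F(Kt)/F(t)\to1$ for every $K>0$.
\end{notation}

\section{Overview of the results}\label{sec:overview}

The function $\I(t)$ in \eqref{eq:info} is positive, finite and nondecreasing. It satisfies $\I(Kt)\le K^2\I(t)$ for $K\ge1$. Define
\[
s_n(C)^2\equiv\frac1{n\,\I(C/\sqrt n)},\qquad s_n\equiv s_n(1).
\]
The argument compares two facts about $s_n(C)$, which is nonincreasing in $C$.

First, $s_n(C)^2$ is attainable by regular estimators for every fixed $C$, up to a factor arbitrarily close to one. Duality gives a sample average with at most this variance, and with bias of order $Cs_n(C)\norm{\alpha}$. The bias is negligible along local sequences. The average need not have a limit law, but a truncation and a suitable randomization give it one.

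Second, no regular estimator improves on $s_n(C_n)^2$ when $C_n\to\infty$. Near-minimizers in \eqref{eq:info} then tend to zero in norm. Nonnegativity of densities forces their scores to satisfy the Lindeberg condition, so they generate Gaussian submodels.

A best estimator can thus exist only if increasing $C$ eventually brings no gain. This is slow variation. Conversely, slow variation makes the bias negligible over the whole unit ball, and it makes the average asymptotically normal without truncation or randomization.

\section{Efficiency and slowly varying information}\label{sec:main}

\subsection{Regularized information and the adjoint}

\begin{prop}\label{prop:dual}
Under Assumption~\ref{ass:diff}, for every $t>0$,
\begin{equation}\label{eq:dual}
\frac1{\I(t)}=\min_{h\in L_2(P_0)}\Big\{\norm{h}_2^2+t^{-2}\norm{\dot\psi-A^*h}^2\Big\},
\end{equation}
and the minimizer has mean zero.
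\end{prop}

This is a standard duality of interpolation theory \citep[Ch.~3]{bl76}. It follows by applying the Hahn--Banach argument of \citet{perez26} to the operator $\alpha\mapsto(A\alpha,t\alpha)$. The growth of $1/\I(t)$ measures how far $\dot\psi$ is from belonging to the range of $A^*$.

\subsection{Bounds at an arbitrary rate}

For a rate $r_n$, define the following numbers in $[0,\infty]$:
\[
\su\equiv\lim_{C\to\infty}\limsup_{n\to\infty}\frac{s_n(C)}{r_n},\qquad
\sd\equiv\lim_{C\to\infty}\liminf_{n\to\infty}\frac{s_n(C)}{r_n}.
\]
A \emph{loss} is a bounded, continuous, even, nonconstant function $w$ that is nondecreasing on $[0,\infty)$. Put $G_w(\sigma)\equiv\int w(\sigma z)\,d\Phi(z)$ and $G_w(\infty)\equiv\sup w$. The function $G_w$ is continuous and strictly increasing on $[0,\infty]$. The upper local minimax risk is
\[
\overline R\equiv\lim_{M\to\infty}\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \inf_{T_n}\ \sup_{\norm{\alpha}\le\delta,\ \sqrt nH(\alpha)\le M}\E_\alpha\, w\Big(\frac{T_n-\psi(\alpha)}{r_n}\Big).
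\]
The lower risk $\underline R$ is defined with $\liminf$ in place of $\limsup$.

\begin{thm}\label{thm:rate}
Let Assumption~\ref{ass:diff} hold and let $r_n$ be any rate.
\begin{enumerate}
\item[(i)] If an estimator is regular at rate $r_n$ with limit $L$, then $\su<\infty$ and $L=N(0,\su^2)*W$ for some law $W$.
\item[(ii)] Suppose that $r_n\ge s_n(C)$ for some $C>0$ and all large $n$. For every $\varepsilon>0$, there is an estimator that is regular at rate $r_n$ with limit $N(0,1)*W_\varepsilon$, where $W_\varepsilon$ has mean zero and variance $\varepsilon$.
\item[(iii)] For every loss, $\overline R=G_w(\su)$ and $\underline R=G_w(\sd)$.
\end{enumerate}
\end{thm}

Hence regular estimators at rate $r_n$ exist if and only if $s_n=O(r_n)$. Applying (ii) to the rates $\sigma r_n$ with $\sigma>\su$ shows that the bound in (i) is sharp. For $r_n=n^{-1/2}$ one has $\su^2=\sd^2=1/\I$, which is the classical bound.

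\subsection{Existence of efficient estimators}\label{sec:exist}

The next theorem is the main result of the paper.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:diff}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\I(t)$ is slowly varying.
\item[(b)] An efficient estimator exists.
\item[(c)] For some rate and some loss, $w(0)<\underline R=\overline R<\sup w$.
\item[(d)] There are $h_n\in L_2(P_0)$, with mean zero and nonzero for large $n$, and $\alpha_n\in V$ such that
\begin{equation}\label{eq:range}
\frac{\sqrt n\,\norm{\dot\psi-A^*h_n}}{\norm{h_n}_2}\to0,\qquad
\frac{\norm{h_n-A\alpha_n}_2}{\norm{h_n}_2}\to0,\qquad
\frac{\norm{\alpha_n}}{\sqrt n\,\norm{h_n}_2}\to0 .
\end{equation}
\end{enumerate}
Suppose that these conditions hold. Then $h_n$ can be taken to be the minimizer in \eqref{eq:dual} at $t=n^{-1/2}$, and every $h_n$ as in (d) satisfies $\norm{h_n}_2^2\sim1/\I(n^{-1/2})$. An estimator is efficient if and only if
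\begin{equation}\label{eq:al}
T_n=\beta_0+\frac1n\sum_{i=1}^nh_n(X_i)+o_{P_0}(s_n),
\end{equation}
and it is then regular at rate $s_n$ with limit $N(0,1)$. At this rate, the limit of every regular estimator has the form $N(0,1)*W$, and $\underline R=\overline R=G_w(1)$ for every loss.
\end{thm}

Condition (d) extends the familiar rule that an influence function is efficient when it lies in the closure of the scores. Both requirements now need to hold only up to a small relative error. If $\I>0$, then $\dot\psi=A^*h$ for some $h$ \citep[Th.~4.1]{perez26}, which can be projected on the closure of the range of $A$. Condition (d) holds with $h_n$ equal to this projection, and \eqref{eq:al} becomes the usual description of efficient estimators.

When $\I(t)$ is of exact order $t^\gamma$ with $\gamma>0$, efficiency fails by an unbounded factor. By Theorem~\ref{thm:rate}(i), every asymptotic mean squared error satisfies $v_n\ge s_n(C)^2/2$ for some $C$ and all large $n$. By part (ii), another regular estimator has $v_n'=2s_n(KC)^2$. Taking $K$ large divides $v_n$ by any desired constant.

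\subsection{One estimator for the whole model}

The average in \eqref{eq:al} is tailored to the base point. Removing this dependence requires more structure, even when information is positive \citep{rb90}. In the next result $P_0$ is only a known reference law. I write $\I_\lambda(t)$ for the regularized information with base point $\lambda$.

\begin{thm}\label{thm:feasible}
Let \eqref{eq:linear} hold on an open ball $\Lambda$ centered at $0$, with $\norm{A\lambda}_\infty\le1/2$ on $\Lambda$. Suppose that $A(V)$ is separable in $L_\infty(P_0)$, and that the set $\Lambda_*$ of points $\lambda\in\Lambda$ where $\I_\lambda$ is slowly varying is nonempty. Then there are nonrandomized statistics $T_n$ and $\hat s_n$ such that:
\begin{enumerate}
\item[(i)] $\sup_{\lambda\in\Lambda}\sup_{z\in\R}\big|P_\lambda^n\big(T_n-\psi(\lambda)\le z\hat s_n\big)-\Phi(z)\big|\to0$;
\item[(ii)] at every $\lambda\in\Lambda_*$, $T_n$ is efficient and $n\,\I_\lambda(n^{-1/2})\,\hat s_n^2\to1$ in probability.
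\end{enumerate}
\end{thm}

By Theorem~\ref{thm:main}, no estimator is efficient at any point of $\Lambda\setminus\Lambda_*$.

\section{Applications}\label{sec:appl}

\paragraph{Example~\ref{ex:mean} (continued).}
A random variable is in the domain of attraction of the normal law if sums of independent copies, suitably centered and scaled, converge to $N(0,1)$. For $g(X)$, this holds if and only if
\[
Q(y)\equiv\E_0\big[(g-\beta_0)^2\one\{|g-\beta_0|\le y\}\big]
\]
is slowly varying at infinity. There is then a sequence $a_n\to\infty$ with $nQ(a_n)\sim a_n^2$ \citep[Sec.~XVII.5]{feller71}.

\begin{prop}\label{prop:mean}
In Example~\ref{ex:mean}, an efficient estimator exists if and only if $g(X)$ is in the domain of attraction of the normal law under $P_0$. In that case the sample mean is efficient and $s_n\sim a_n/n$.
\end{prop}

So in this model the sample mean is efficient whenever it is asymptotically normal, even with infinite variance. When it is not asymptotically normal, no estimator is efficient.

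\paragraph{Example~\ref{ex:dens} (continued).}
In \citet{perez26}, positive information requires an atom at $x$. Efficiency requires only that the mass of small balls vanish slowly.

\begin{prop}\label{prop:dens}
In Example~\ref{ex:dens}, an efficient estimator exists if and only if $\pi$ is slowly varying. In that case $s_n^2\sim p_0(x)^2/(n\pi(\varepsilon_n))$, where $n\varepsilon_n^2\pi(\varepsilon_n)\to1$.
\end{prop}

In particular, there is no efficient estimator of a Lebesgue density at an interior point under Lipschitz perturbations. A stronger norm changes the answer. Let $P_0$ be uniform on the circle $[0,1)$, and let $\norm{\alpha}^2=\sum_{k\ne0}e^{2\gamma|k|}|\hat\alpha_k|^2$ in terms of Fourier coefficients. The Cauchy--Schwarz inequality gives
\[
1/\I(t)=\sum_{k\neq0}(1+t^2e^{2\gamma|k|})^{-1}\sim(2/\gamma)\log(1/t).
\]
The bound is $(\log n)/(\gamma n)$, in line with the results of \citet{gl96} for analytic densities.

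\paragraph{Example~\ref{ex:binary} (continued).}
Information is zero because the regressor explores the tails of $U$ too rarely. There is nevertheless an exact bound.

\begin{prop}\label{prop:binary}
In Example~\ref{ex:binary}, $1/\I(t)\sim2\cosh(\beta_0)\log(1/t)$. Hence an efficient estimator exists and $s_n^2\sim\cosh(\beta_0)\,(\log n)/n$.
\end{prop}

\paragraph{Example~\ref{ex:overlap} (continued).}
The answer depends on how fast the propensity score vanishes.

\begin{prop}\label{prop:overlap}
In Example~\ref{ex:overlap}, $\I>0$ if and only if $a<1$, and an efficient estimator exists if and only if $a\le1$. For $a=1$,
\[
s_n^2\sim\frac{m_0(0)(1-m_0(0))}{2(1+s)}\cdot\frac{\log n}{n}.
\]
\end{prop}

All the spaces in this example have the same closure of scores, so classical theory does not distinguish them. At zero information the norm enters the bound: assuming that the regression is Lipschitz rather than continuous halves it.

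Theorem~\ref{thm:feasible} applies, on a small enough ball, to Example~\ref{ex:binary} and to Example~\ref{ex:overlap} with $a\le1$. These bounds are therefore attained by estimators whose Wald intervals are uniformly valid on the ball.

\section{Conclusion}\label{sec:concl}

For real parameters of models that satisfy Assumption~\ref{ass:diff}, local efficiency theory extends beyond positive information, and it extends exactly to slowly varying information. The classical results then hold with $\I(n^{-1/2})$ in place of $\I$. Otherwise there is neither a best regular estimator nor a nontrivial local minimax constant, at any rate. Simultaneous attainment across the model is proved here only for linear models with a separable space of bounded scores. That construction uses a diagonal argument, so it does not supply a practical tuning rule.

\begin{thebibliography}{99}\small

\bibitem[Bergh and L\"ofstr\"om(1976)]{bl76} Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces: An Introduction}. Springer.

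\bibitem[Brown et~al.(1997)]{blz97} Brown, L.~D., Low, M.~G., and Zhao, L.~H. (1997). Superefficiency in nonparametric function estimation. \emph{Ann. Statist.}, 25:2607--2625.

\bibitem[Chamberlain(1986)]{chamberlain86} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics}, 32:189--218.

\bibitem[Chen et~al.(2014)]{ccln14} Chen, X., Chernozhukov, V., Lee, S., and Newey, W.~K. (2014). Local identification of nonparametric and semiparametric models. \emph{Econometrica}, 82:785--809.

\bibitem[Chen and Liao(2014)]{cl14} Chen, X. and Liao, Z. (2014). Sieve M inference on irregular parameters. \emph{J. Econometrics}, 182:70--86.

\bibitem[Donoho(1994)]{donoho94} Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270.

\bibitem[Donoho and Liu(1991)]{dl91} Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667.

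\bibitem[Escanciano(2022)]{escanciano22} Escanciano, J.~C. (2022). Semiparametric identification and Fisher information. \emph{Econometric Theory}, 38:301--338.

\bibitem[Feller(1971)]{feller71} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Gili et~al.(2024)]{gjv24} Gili, F., Jongbloed, G., and van der Vaart, A. (2024). Adaptive and efficient isotonic estimation in Wicksell's problem. \emph{J. Nonparametr. Stat.}

\bibitem[Golubev and Levit(1996)]{gl96} Golubev, G.~K. and Levit, B.~Y. (1996). Asymptotically efficient estimation for analytic distributions. \emph{Math. Methods Statist.}, 5:357--368.

\bibitem[Golubev and Levit(1998)]{gl98} Golubev, G.~K. and Levit, B.~Y. (1998). Asymptotically efficient estimation in the Wicksell problem. \emph{Ann. Statist.}, 26:2407--2419.

\bibitem[Groeneboom and Jongbloed(1995)]{gj95} Groeneboom, P. and Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. \emph{Ann. Statist.}, 23:1518--1542.

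\bibitem[H\'ajek(1970)]{hajek70} H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete}, 14:323--330.

\bibitem[H\'ajek(1972)]{hajek72} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp.}, 1:175--194.

\bibitem[Khan and Tamer(2010)]{kt10} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78:2021--2042.

\bibitem[Le~Cam(1972)]{lecam72} Le~Cam, L. (1972). Limits of experiments. \emph{Proc. Sixth Berkeley Symp.}, 1:245--261.

\bibitem[P\'erez-Izquierdo(2026)]{perez26} P\'erez-Izquierdo, T. (2026). Semiparametric Fisher information in models parametrized by a normed space. arXiv:2604.00655.

\bibitem[Pfanzagl(2000)]{pfanzagl00} Pfanzagl, J. (2000). On local uniformity for estimators and confidence limits. \emph{J. Statist. Plann. Inference}, 84:27--53.

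\bibitem[Polyanskiy and Wu(2019)]{pw19} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

\bibitem[Ritov and Bickel(1990)]{rb90} Ritov, Y. and Bickel, P.~J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18:925--938.

\bibitem[van~der Vaart(1991)]{vdv91} van~der Vaart, A.~W. (1991). On differentiable functionals. \emph{Ann. Statist.}, 19:178--204.

\bibitem[van~der Vaart(1998)]{vdv98} van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\appendix
\section{Proofs}

I use two classical facts \citep{hajek70,hajek72,lecam72}; see also \citet[Chs.~8--9]{vdv98}. Let $(Q_{n,u}\colon u\in\R)$ be experiments such that, under $Q_{n,0}$ and for each $u$,
\[
\log\frac{dQ_{n,u}}{dQ_{n,0}}=u\Delta_n-\frac{u^2}2+o_P(1),\qquad\Delta_n\rightsquigarrow N(0,1).
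\]
The statistics $S_n$ below may be randomized.
\begin{enumerate}
\item[(H1)] If $S_n-u\rightsquigarrow L$ under $Q_{n,u}$ for every $u$, then $L=N(0,1)*W$ for some law $W$.
\item[(H2)] For each loss $w$ and $\varepsilon>0$ there is a finite set $F\subset\R$, depending only on $w$ and $\varepsilon$, such that $\liminf_n\inf_{S_n}\max_{u\in F}\E_{Q_{n,u}}w(S_n-u)\ge G_w(1)-\varepsilon$.
\end{enumerate}
Scores have mean zero: by \eqref{eq:dqm}, $1=\int p_{t\alpha}\,d\mu=1+t\E_0[A\alpha]+o(t)$. Equivalently, $A^*1=0$.

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
For every $h$ and $\alpha$,
\[
|\dot\psi\alpha|\le\norm{h}_2\norm{A\alpha}_2+t^{-1}\norm{\dot\psi-A^*h}\cdot t\norm{\alpha}.
\]
The Cauchy--Schwarz inequality gives ``$\le$'' in \eqref{eq:dual}. Next, give $L_2(P_0)\times V$ the norm $(\norm{\cdot}_2^2+\norm{\cdot}^2)^{1/2}$. The functional $(A\alpha,t\alpha)\mapsto\dot\psi\alpha$ is defined on a subspace and has norm $\I(t)^{-1/2}$. A Hahn--Banach extension is a pair $(h,\phi)\in L_2(P_0)\times V^*$ with $\dot\psi=A^*h+t\phi$ and $\norm{h}_2^2+\norm{\phi}^2=1/\I(t)$. This gives equality. The minimizer is unique by strict convexity, and it is centered because $A^*1=0$.
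\end{proof}

\begin{lma}\label{lma:local}
Let Assumption~\ref{ass:diff} hold. A sequence $\alpha_n\to0$ is local if and only if $n\norm{A\alpha_n}_2^2=O(1)$. For a local sequence, put $\ell_n\equiv A\alpha_n$. Then:
\begin{enumerate}
\item $n\E_0[\ell_n^2\one\{|\ell_n|>\eta\}]\to0$ for every $\eta>0$.
\item Along any subsequence with $n\norm{\ell_n}_2^2\to\tau^2$, one has $\sum_i\ell_n(X_i)\rightsquigarrow N(0,\tau^2)$ under $P_0^n$ and, for every $u$,
\[
\log\frac{dP^n_{u\alpha_n}}{dP^n_0}=u\sum_{i}\ell_n(X_i)-\frac{u^2\tau^2}2+o_{P_0}(1).
\]
In particular, $P_{\alpha_n}^n$ is contiguous to $P_0^n$.
\item Let $\E_0\xi_n=0$, $n\norm{\xi_n}_2^2\le1$ and $\gamma_n(u)\equiv n\E_0[e^{iu\xi_n}-1]$. For every $u$,
\[
\E_{\alpha_n}\exp\Big(iu\sum_{j}\xi_n(X_j)\Big)=\exp\big(\gamma_n(u)+iu\,n\E_0[\xi_n\ell_n]\big)+o(1).
\]
\item If $\norm{h_n}_2\le\sqrt n\,r_n$ and $\norm{\dot\psi-A^*h_n}=O(r_n)$, then $\psi(\alpha_n)-\beta_0=\E_0[h_n\ell_n]+o(r_n)$.
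\end{enumerate}
\end{lma}

\begin{proof}
Write $\rho(\alpha)\equiv\sqrt{p_\alpha}-\sqrt{p_0}(1+A\alpha/2)$. By \eqref{eq:dqm}, $H(\alpha)=(1/2+o(1))\norm{A\alpha}_2$, which proves the first claim. Also $n\int\rho(u\alpha_n)^2d\mu\to0$ for every fixed $u$.

1. Let $K=4/\eta$. On $\{\ell_n>\eta\}$ one has $1-K\ell_n/2\le-K\ell_n/4$. Since $\sqrt{p_{-K\alpha_n}}\ge0$, it follows that $\rho(-K\alpha_n)\ge\sqrt{p_0}\,K|\ell_n|/4$ there. The same bound holds for $\rho(K\alpha_n)$ on $\{\ell_n<-\eta\}$. Square and integrate.

2. Put $\omega_n\equiv2(\sqrt{p_{u\alpha_n}/p_0}-1)$. Then $n\norm{\omega_n-u\ell_n}_2^2\to0$ and $n\E_0\omega_n=-nH(u\alpha_n)^2\to-u^2\tau^2/4$. Hence
\[
\sum_i\omega_n(X_i)=u\sum_i\ell_n(X_i)-u^2\tau^2/4+o_{P_0}(1).
\]
The Lindeberg condition in part 1 gives the normal limit. It also gives $\max_i|\omega_n(X_i)|\to0$ and $\sum_i\omega_n(X_i)^2\to u^2\tau^2$ in probability. Now expand $2\sum_i\log(1+\omega_n(X_i)/2)$ to second order. Contiguity follows from Le Cam's first lemma.

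3. Let $b\equiv e^{iu\xi_n}-1$, so that $|b|\le\min(2,|u\xi_n|)$. With $\rho=\rho(\alpha_n)$,
\[
p_{\alpha_n}=p_0(1+\ell_n+\ell_n^2/4)+\rho\sqrt{p_0}\,(2+\ell_n)+\rho^2 .
\]
By Cauchy--Schwarz, the terms containing $\rho$ contribute $o(1)$ to $n\E_{\alpha_n}b$. Splitting on $\{|\ell_n|\le\eta\}$ gives
\begin{align*}
n\E_0[|b|\ell_n^2]&\le\eta|u|\,n\norm{\xi_n}_2\norm{\ell_n}_2+2n\E_0[\ell_n^2\one\{|\ell_n|>\eta\}],\\
n\E_0[|b-iu\xi_n||\ell_n|]&\le\eta u^2/2+2|u|\,n\norm{\xi_n}_2\norm{\ell_n\one\{|\ell_n|>\eta\}}_2 .
\end{align*}
By part 1, and since $\eta$ is arbitrary, both left sides tend to zero. Thus $n\E_{\alpha_n}b=\gamma_n(u)+iu\,n\E_0[\xi_n\ell_n]+o(1)$, which is bounded. The characteristic function equals $(1+\E_{\alpha_n}b)^n$, and the claim follows.

4. Fix $\alpha$ with $\dot\psi\alpha=1$. Then $1\le\sqrt n\,r_n\norm{A\alpha}_2+O(r_n)$, so $n^{-1/2}=O(r_n)$ and $\norm{\ell_n}_2=O(r_n)$. Moreover, $\dot\psi\alpha_n=\E_0[h_n\ell_n]+O(r_n\norm{\alpha_n})=O(r_n)$. Apply \eqref{eq:dpsi}.
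\end{proof}

The next lemma gives a noise variable that turns any sum of small terms into one with a prescribed limit law.

\begin{lma}\label{lma:noise}
For every $\varepsilon>0$ there are $\eta>0$ and a law $W_\varepsilon$, with mean zero and variance $\varepsilon$, with the following property. Let $\chi$ be the characteristic function of $N(0,1)*W_\varepsilon$. If $\E\xi=0$, $n\E\xi^2\le1$ and $|\xi|\le\eta$, then $\chi(u)\exp(-n\E[e^{iu\xi}-1])$ is a characteristic function.
\end{lma}

\begin{proof}
Put $\theta=\varepsilon/2$. Let $\varphi$ be the $N(0,\theta)$ density and let $k$ be the density proportional to $(1+z^2/\theta)^{-2}$, which has variance $\theta$. Let $W_\varepsilon$ have density $\varphi*k$. Below, $\eta\le1$ and the positive constants $c_j$ depend only on $\varepsilon$.

Define $e(u)\equiv n\E[\exp(iu\xi)-1-iu\xi+u^2\xi^2/2]$. Its real part is nonnegative. Since $n\E|\xi|^3\le\eta$ and $n\E\xi^4\le\eta$, Taylor's formula gives $|e^{(j)}(u)|\le\eta(1+|u|)^3$ for $0\le j\le4$. Therefore
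\[
D(u)\equiv\exp(-\theta u^2/2)\big(\exp(-e(u))-1\big)\quad\text{satisfies}\quad\int\big(|D|+|D^{(4)}|\big)du\le c_1\eta .
\]
Also $D(-u)=\overline{D(u)}$. Hence $D$ is the Fourier transform of a real function $d$ with $|d(z)|\le c_2\eta(1+z^2)^{-2}$. It follows that
\[
|d*k|(z)\le c_3\eta(1+z^2)^{-2},\qquad\text{while}\qquad(\varphi*k)(z)\ge c_4(1+z^2)^{-2}.
\]
For $\eta\le c_4/c_3$, the function $(\varphi+d)*k$ is nonnegative. It integrates to one because $D(0)=0$. Its convolution with $N(0,1-n\E\xi^2)$ has the stated characteristic function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Least favorable submodels.} Let $0<\sigma<\infty$. Suppose that, along a subsequence,
\begin{equation}\label{eq:sub}
\sigma r_n\le s_n(C_n),\qquad C_n\to\infty,\qquad C_n\le\sqrt n .
\end{equation}
By \eqref{eq:info}, there are $\alpha_n$ with $\dot\psi\alpha_n=\sigma r_n$ and
\[
\norm{A\alpha_n}_2^2+\frac{C_n^2}n\norm{\alpha_n}^2\le(1+o(1))\,\sigma^2r_n^2\,\I(C_n/\sqrt n)\le\frac{1+o(1)}n .
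\]
Set $\alpha_n=0$ off the subsequence. Then $u\alpha_n$ is local for every $u$. Since $\I(C_n/\sqrt n)\le\I(1)$, also $\norm{A\alpha_n}_2=O(r_n)$. By \eqref{eq:dpsi}, along the subsequence,
\[
\psi(u\alpha_n)=\beta_0+u\sigma r_n+o(r_n).
\]
Pass to a further subsequence on which $n\norm{A\alpha_n}_2^2\to\tau^2\le1$. Append to the data an independent observation with law $N(u\sqrt{1-\tau^2},1)$, which estimators are free to ignore. By Lemma~\ref{lma:local}.2, facts (H1) and (H2) apply to the resulting experiments, with $S_n=(T_n-\beta_0)/(\sigma r_n)$.

If $\sigma<\su$, then \eqref{eq:sub} holds along some subsequence. If $\sigma<\sd$, it holds for all large $n$, provided that $C_n$ grows slowly enough.

\emph{Part (i).} There is nothing to prove if $\su=0$. Otherwise, let $\hat L$ be the characteristic function of $L$. By (H1), $\hat L(u)e^{\sigma^2u^2/2}$ is a characteristic function for every $\sigma<\su$. As $\hat L$ does not vanish near $0$, this forces $\su<\infty$. Let $\sigma\uparrow\su$ and use L\'evy's continuity theorem.

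\emph{Part (ii).} Let $h_n$ be the minimizer in \eqref{eq:dual} at $t=C/\sqrt n$. For large $n$, $\norm{h_n}_2\le\sqrt n\,r_n$ and $\norm{\dot\psi-A^*h_n}\le Cr_n$. Take $\eta$ and $\chi$ from Lemma~\ref{lma:noise} and put
\[
\zeta_n\equiv\frac{h_n}{nr_n},\qquad\xi_n\equiv\zeta_n\one\{|\zeta_n|\le\eta/2\}-\E_0\big[\zeta_n\one\{|\zeta_n|\le\eta/2\}\big].
\]
Then $|\xi_n|\le\eta$ and $n\norm{\xi_n}_2^2\le n\norm{\zeta_n}_2^2\le1$. For a local sequence and any $\eta'>0$,
\[
n\big|\E_0[(\zeta_n-\xi_n)\ell_n]\big|\le n\E_0\big[|\zeta_n\ell_n|\one\{|\zeta_n|>\eta/2\}\big]\le\frac{2\eta'}\eta+\sqrt n\,\norm{\ell_n\one\{|\ell_n|>\eta'\}}_2 .
\]
So the left side tends to zero by Lemma~\ref{lma:local}.1. Lemma~\ref{lma:local}.4 now gives
\[
(\psi(\alpha_n)-\beta_0)/r_n=n\E_0[\xi_n\ell_n]+o(1).
\]
By Lemma~\ref{lma:noise}, there is a variable $N_n$, independent of the data, with characteristic function $\chi e^{-\gamma_n}$. Define $T_n\equiv\beta_0+r_n\big(\sum_i\xi_n(X_i)+N_n\big)$. By Lemma~\ref{lma:local}.3, the characteristic function of $(T_n-\psi(\alpha_n))/r_n$ under $P^n_{\alpha_n}$ converges to $\chi$.

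\emph{Part (iii).} Apply (H2) to the loss $w(\sigma\,\cdot)$, which is uniformly continuous, and take $M>0$ with $F\subset[-M,M]$. For each $\delta>0$, the points $u\alpha_n$, $u\in F$, of the least favorable submodel eventually satisfy $\norm{u\alpha_n}\le\delta$ and $\sqrt nH(u\alpha_n)\le M$. This gives $\overline R\ge G_w(\sigma)$ for $0<\sigma<\su$. If $0<\sigma<\sd$, the construction can be carried out inside every subsequence, with the same $F$. Hence $\underline R\ge G_w(\sigma)$. Both risks are trivially at least $G_w(0)$.

For the upper bounds, let $\sigma>\su$. There is $C$ with $s_n(C)\le\sigma r_n$ for all large $n$. Take $T_n$ from part (ii) for the rate $r_n'\equiv\max(\sigma r_n,s_n(C))$, and call its limit $L_\varepsilon$. For each $M$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\norm{\alpha}\le\delta,\ \sqrt nH(\alpha)\le M}\Big|\E_\alpha w\Big(\sigma\,\frac{T_n-\psi(\alpha)}{r_n'}\Big)-\int w(\sigma z)\,dL_\varepsilon\Big|=0,
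\]
since otherwise some local sequence would contradict regularity. Letting $\varepsilon\downarrow0$ gives $\overline R\le G_w(\sigma)$. If only $\sigma>\sd$, then for some $C$ one has $r_n'=\sigma r_n$ infinitely often, and the same argument gives $\underline R\le G_w(\sigma)$. Both risks are trivially at most $G_w(\infty)$. Continuity of $G_w$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: if $0<\sd=\su<\infty$ for some rate, then (a) holds.} Let $\varepsilon>0$. For a sufficiently large fixed $C$,
\[
\limsup_n\frac{\I(2C/\sqrt n)}{\I(C/\sqrt n)}=\limsup_n\frac{s_n(C)^2}{s_n(2C)^2}\le1+\varepsilon .
\]
If $C/\sqrt{n+1}\le t\le C/\sqrt n$, then $\I(2t)/\I(t)$ is at most $1+1/n$ times the ratio on the left. Hence $\limsup_{t\downarrow0}\I(2t)/\I(t)\le1+\varepsilon$. The ratio is at least one, so (a) follows.

\emph{Step 2: each of (b) and (c) implies (a).} Under (c), Theorem~\ref{thm:rate}(iii) gives $0<\sd=\su<\infty$. Under (b), rescale the rate of the efficient estimator so that $\int z^2dL=1$. Theorem~\ref{thm:rate}(i) gives $\su\le1$. By part (ii), for all $C$ and $\varepsilon$ there is a regular estimator with $v_n'=(1+\varepsilon)s_n(C)^2$. Efficiency then gives $\liminf_ns_n(C)/r_n\ge1$ for every $C$. Hence $\sd=\su=1$. In both cases Step 1 applies.

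\emph{Step 3: (a) implies (d).} Let $h_n$ be the minimizer in \eqref{eq:dual} at $t=n^{-1/2}$, and put $B_n\equiv1/\I(n^{-1/2})$. Using $h_n$ as a candidate at $2t$ gives
\[
1/\I(2n^{-1/2})\le B_n-\tfrac34\,n\norm{\dot\psi-A^*h_n}^2 .
\]
By (a), $n\norm{\dot\psi-A^*h_n}^2=o(B_n)$, and therefore $\norm{h_n}_2^2\sim B_n$. Again by (a), there is $C_n\to\infty$ with $\I(C_n/\sqrt n)\sim1/B_n$. Choose $\alpha_n$ with
\[
\dot\psi\alpha_n=B_n,\qquad\norm{A\alpha_n}_2^2+\frac{C_n^2}n\norm{\alpha_n}^2\le(1+o(1))B_n .
\]
Then $\norm{\alpha_n}=o(\sqrt{nB_n})$ and $\E_0[h_nA\alpha_n]=B_n-(\dot\psi-A^*h_n)\alpha_n\sim B_n$. Expanding the square gives $\norm{h_n-A\alpha_n}_2^2=o(B_n)$.

\emph{Step 4: (d) implies (b) and (c).} Fix $C>0$. By \eqref{eq:range}, both $\dot\psi\alpha_n$ and $\norm{A\alpha_n}_2^2+C^2\norm{\alpha_n}^2/n$ are asymptotic to $\norm{h_n}_2^2$. Use $\alpha_n/\dot\psi\alpha_n$ in \eqref{eq:info} and $h_n$ in \eqref{eq:dual}. The two resulting bounds give $1/\I(C/\sqrt n)\sim\norm{h_n}_2^2$. Thus
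\begin{equation}\label{eq:equiv}
s_n(C)\sim s_n\sim\tilde s_n\equiv\norm{h_n}_2/\sqrt n\qquad\text{for every }C>0 .
\end{equation}
At rate $s_n$ one has $\sd=\su=1$. Theorem~\ref{thm:rate} gives (c), and also the last sentence of the theorem.

Put $\zeta_n\equiv h_n/(n\tilde s_n)$, $\bar\alpha_n\equiv\alpha_n/(n\tilde s_n)$ and $\bar\ell_n\equiv A\bar\alpha_n$. By \eqref{eq:range}, $\bar\alpha_n$ is local, $n\norm{\zeta_n}_2^2=1$ and $n\norm{\zeta_n-\bar\ell_n}_2^2\to0$. Note that
\[
\zeta_n^2\one\{|\zeta_n|>2\eta\}\le4\bar\ell_n^{\,2}\one\{|\bar\ell_n|>\eta\}+4(\zeta_n-\bar\ell_n)^2 .
\]
Lemma~\ref{lma:local}.1 therefore yields
\begin{equation}\label{eq:lind}
n\E_0\big[\zeta_n^2\one\{|\zeta_n|>\eta\}\big]\to0\qquad\text{for every }\eta>0 .
\end{equation}
Hence $n\E_0[e^{iu\zeta_n}-1]\to-u^2/2$. By parts 3 and 4 of Lemma~\ref{lma:local}, the estimator $\beta_0+n^{-1}\sum_ih_n(X_i)$ is regular at rate $s_n$ with limit $N(0,1)$. By contiguity, so is every estimator that satisfies \eqref{eq:al}.

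Consider any other regular estimator, with rate $r_n$ and limit $L$. Theorem~\ref{thm:rate}(i) and \eqref{eq:equiv} give $\int z^2dL\ge\limsup_ns_n^2/r_n^2$. So the estimators that satisfy \eqref{eq:al} are efficient, and (b) holds.

\emph{Step 5: efficient estimators satisfy \eqref{eq:al}.} Let $T_n$ be efficient, normalized so that $\int z^2dL=1$. Step 2 and \eqref{eq:equiv} give $r_n\sim\tilde s_n$, and Theorem~\ref{thm:rate}(i) gives $L=N(0,1)$. Put $S_n\equiv(T_n-\beta_0)/\tilde s_n$ and $\Delta_n\equiv\sum_i\bar\ell_n(X_i)$. Let $(S,\Delta)$ be any subsequential weak limit of $(S_n,\Delta_n)$ under $P_0^n$. Both coordinates are standard normal.

By Lemma~\ref{lma:local}.4, $\psi(u\bar\alpha_n)=\beta_0+u\tilde s_n+o(\tilde s_n)$. So $S_n\rightsquigarrow N(u,1)$ under $P^n_{u\bar\alpha_n}$. Lemma~\ref{lma:local}.2 and Le Cam's third lemma give $\E[Se^{u\Delta-u^2/2}]=u$ for all $u$. Differentiating at $u=0$ yields $\E[S\Delta]=1$, so $S=\Delta$. Thus $S_n=\Delta_n+o_{P_0}(1)=\sum_i\zeta_n(X_i)+o_{P_0}(1)$, which is \eqref{eq:al}.
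\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
The model is linear around each $\lambda\in\Lambda$, with score operator $\alpha\mapsto A\alpha/(1+A\lambda)$. The adjoint of this operator is again $A^*$. Since $A^*1=0$, Proposition~\ref{prop:dual} reads
\begin{equation}\label{eq:duall}
1/\I_\lambda(t)=\min_h\big\{\Var_\lambda h+t^{-2}\norm{\dot\psi-A^*h}^2\big\}.
\end{equation}
If $p_\lambda\le\kappa p_{\lambda'}$ with $\kappa\ge1$, then $\Var_\lambda h\le\kappa\Var_{\lambda'}h$ for all $h$, and so $1/\I_\lambda\le\kappa/\I_{\lambda'}$. This always holds with $\kappa=3$. In particular, the rates at all base points are within a fixed factor of $s_n$.

Choose $\lambda_1,\lambda_2,\ldots\in\Lambda_*$ such that the functions $A\lambda_j$ are dense in $A(\Lambda_*)$ for the norm of $L_\infty(P_0)$. Let $h_{nj}$ be given by Theorem~\ref{thm:main} at $\lambda_j$, and put $f_{nj}\equiv\psi(\lambda_j)+h_{nj}$. For fixed $j$, uniformly in $\lambda\in\Lambda$,
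\[
\E_\lambda f_{nj}-\psi(\lambda)=(A^*h_{nj}-\dot\psi)(\lambda-\lambda_j)=o(s_n).
\]
Since $1/3\le p_\lambda/p_{\lambda_j}\le3$, the variance $\Var_\lambda f_{nj}$ is of exact order $ns_n^2$, and the Lindeberg condition \eqref{eq:lind} holds uniformly in $\lambda$. Recentering does not affect this condition, because $\E_\lambda h_{nj}=O(\sqrt n\,s_n)=o(ns_n)$.

Fix an integer $J\ge2$ and call the first $\lfloor n/J\rfloor$ observations the pilot sample. The following statements hold as $n\to\infty$, uniformly in $\lambda\in\Lambda$ and simultaneously for $j\le J$:
\begin{enumerate}
\item the pilot sample variance $\hat V_j$ of $f_{nj}$ satisfies $\hat V_j/\Var_\lambda f_{nj}\to1$ in probability;
\item the mean $\bar f_j$ of $f_{nj}$ over the other observations, centered at $\psi(\lambda)$ and divided by its standard deviation, tends to $N(0,1)$ in Kolmogorov distance;
\item $\norm{\dot\psi-A^*h_{nj}}=o(s_n)$.
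\end{enumerate}
By a diagonal argument, they remain true for some sequence $J=J_n\to\infty$. Let $\hat\jmath$ minimize $\hat V_j$ over $j\le J_n$. Define $T_n\equiv\bar f_{\hat\jmath}$ and $\hat s_n^2\equiv\hat V_{\hat\jmath}/n$. Conditioning on the pilot sample proves (i).

Now fix $\lambda\in\Lambda_*$. By \eqref{eq:duall} and statement 3,
\[
\min_{j\le J_n}\Var_\lambda f_{nj}\ge(1-o(1))/\I_\lambda(n^{-1/2}).
\]
For every $\kappa>1$ there is $j$ with $\kappa^{-1}\le p_\lambda/p_{\lambda_j}\le\kappa$. For that $j$, $\Var_\lambda f_{nj}\le(\kappa^2+o(1))/\I_\lambda(n^{-1/2})$. So the minimum is asymptotic to $1/\I_\lambda(n^{-1/2})$.

Finally, let $\norm{\alpha_n}\to0$. Then $p_{\lambda+\alpha_n}/p_\lambda\to1$ uniformly, so the same asymptotics hold for variances under $\lambda+\alpha_n$. By statement 1, $n\I_\lambda(n^{-1/2})\hat s_n^2\to1$ in $P^n_{\lambda+\alpha_n}$-probability. Together with (i), this shows that $T_n$ is regular at $\lambda$ with asymptotic mean squared error $1/(n\I_\lambda(n^{-1/2}))$. It is efficient by Theorem~\ref{thm:main}.
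\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Assume without loss of generality that $\beta_0=0$. For $h\in L_2(P_0)$ with mean zero,
\[
\tfrac12\E_0|g-h|\le\norm{\dot\psi-A^*h}\le\E_0|g-h| .
\]
For the lower bound, take $\alpha$ to be one half of the centered sign of $g-h$.

Suppose that an efficient estimator exists. By Theorem~\ref{thm:main}(d), $\E_0|g-h_n|=o(s_n)$. So the sample mean satisfies \eqref{eq:al}. It is therefore efficient and asymptotically normal, and $g(X)$ is in the domain of attraction of the normal law.

Conversely, let $Q$ be slowly varying at infinity. Given $\delta\in(0,1/2)$, for all large $y$,
\[
\E_0[|g|\one\{|g|>y\}]\le\sum_{k\ge0}\frac{Q(2^{k+1}y)-Q(2^ky)}{2^ky}\le\frac{\delta Q(y)}y\sum_{k\ge0}\Big(\frac{1+\delta}2\Big)^k .
\]
So the left side is $o(Q(y)/y)$. Take $y_n\to\infty$ with $y_n/a_n\to0$ so slowly that $Q(y_n)\sim Q(a_n)$ and $\E_0[|g|\one\{|g|>y_n\}]=o(a_n/n)$. Let $h_n=\alpha_n$ be the centered version of $g\one\{|g|\le y_n\}$. Then $\sqrt n\norm{h_n}_2\sim a_n$, $\norm{\dot\psi-A^*h_n}=o(a_n/n)$ and $\norm{\alpha_n}\le2y_n=o(a_n)$. Hence \eqref{eq:range} holds and $s_n\sim a_n/n$.
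\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dens}]
Let $k_\varepsilon\equiv(1-d(\cdot,x)/\varepsilon)_+$ and $\pi_2(\varepsilon)\equiv\E_0k_\varepsilon^2$. For $0<\eta<1$,
\[
(1-\eta)^2\pi(\eta\varepsilon)\le\pi_2(\varepsilon)\le\pi(\varepsilon).
\]
So $\pi$ is slowly varying if and only if $\pi_2$ is, and then $\pi\sim\pi_2$.

Put $J(t)\equiv\inf_{\varepsilon>0}\{\pi_2(\varepsilon)+t^2/\varepsilon^2\}$. If $\alpha(x)=1$ and $\norm{\alpha}=1/\varepsilon$, then $|\alpha|\ge k_\varepsilon$. Hence $p_0(x)^2\I(t)\ge J(t)$. As $t\downarrow0$, one has $J(t)\to0$, so near-minimizers $\varepsilon$ tend to zero and $\E_0k_\varepsilon\to0$. Taking $\alpha=(k_\varepsilon-\E_0k_\varepsilon)/(1-\E_0k_\varepsilon)$ shows that $p_0(x)^2\I(t)\sim J(t)$.

Parametrize $t$ by $t^2=\varepsilon^2\pi_2(\varepsilon)$, which is continuous and strictly increasing in $\varepsilon$. By monotonicity of $\pi_2$, for all $c,K>0$,
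\[
\min\Big\{\pi_2(K\varepsilon),\frac{c^2}{K^2}\pi_2(\varepsilon)\Big\}\le J(ct)\le\pi_2(K\varepsilon)+\frac{c^2}{K^2}\pi_2(\varepsilon).
\]
Suppose that $\pi_2$ is slowly varying. Take $K=c$ on the left and $K$ large on the right. This gives $J(ct)\sim\pi_2(\varepsilon)$ for every $c$, which proves slow variation of $\I$ and the formula for $s_n$. Conversely, suppose that $J$ is slowly varying. For every $c>0$,
\[
\min\{\pi_2(2\varepsilon),4\pi_2(\varepsilon)\}\le J(4t)\sim J(ct)\le(1+c^2)\pi_2(\varepsilon).
\]
Hence $\pi_2(2\varepsilon)\sim\pi_2(\varepsilon)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Let $F_0$ be the distribution function of $f_0$, so that $f_0=F_0(1-F_0)$. Put $\Gamma(z)\equiv\int_{-\infty}^z\alpha f_0$ and $q\equiv f_0/f$. The score is $\Gamma(Z)/F_0(Z)$ if $Y=1$ and $-\Gamma(Z)/(1-F_0(Z))$ if $Y=0$. Hence
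\[
\norm{A\alpha}_2^2=\int\Gamma^2/q,\qquad\dot\psi\alpha=-\int\Gamma,\qquad|\Gamma|\le\norm{\alpha}\min(F_0,1-F_0).
\]
The function $q$ and its derivative are bounded, and $q(z)\to e^{\pm\beta_0}$ as $z\to\pm\infty$. Let $b\equiv\log(1/t)$ and $B\equiv\int_{-b}^bq$, so that $B\sim2b\cosh(\beta_0)$.

Splitting $\int\Gamma$ at $\pm b$ gives $|\dot\psi\alpha|\le\sqrt B\,\norm{A\alpha}_2+O(t)\norm{\alpha}$. So $1/\I(t)\le B+O(1)$.

For the reverse bound, take a smooth cutoff $k$ with values in $[0,1]$, equal to one on $[1-b,b-1]$, vanishing outside $[-b,b]$, and with $|k'|\le2$. Let $\alpha=(kq)'/f_0$, which belongs to $V$ and has $\Gamma=kq$. Then $t\norm{\alpha}=O(1)$, and both $|\dot\psi\alpha|$ and $\norm{A\alpha}_2^2$ equal $B+O(1)$. So $1/\I(t)\ge B-O(1)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Put $q\equiv m_0(1-m_0)$. Then $\norm{A\alpha}_2^2=\int_0^1\alpha(z)^2z^a/q(z)\,dz$ and $\dot\psi\alpha=\int_0^1\alpha$. If $a<1$, Cauchy--Schwarz gives $1/\I\le\int_0^1q(z)z^{-a}dz<\infty$.

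If $a>1$, take $\alpha(z)=(1-z/\varepsilon)_+$ with $t^2=\varepsilon^{1+a+2s}$. Then $\dot\psi\alpha=\varepsilon/2$ and $\norm{A\alpha}_2^2+t^2\norm{\alpha}^2=O(\varepsilon^{1+a})$. So $\I(t)=O(\varepsilon^{a-1})$, which is a positive power of $t$. Thus $\I=0$ and $\I(t)$ is not slowly varying.

Let $a=1$ and $t=\varepsilon^{1+s}$. The function $\alpha(z)=1/\max(z,\varepsilon)$ satisfies $t\norm{\alpha}\le2$, $\dot\psi\alpha\sim\log(1/\varepsilon)$ and $\norm{A\alpha}_2^2\sim\log(1/\varepsilon)/q(0)$. Hence $1/\I(t)\ge(q(0)-o(1))\log(1/\varepsilon)$.

For the reverse bound, put $k\equiv\one_{[\varepsilon,1]}+\one_{[\varepsilon,2\varepsilon]}$. For every $\alpha\in V$,
\[
\Big|\int_0^1\alpha-\int_0^1k\alpha\Big|\le\int_0^\varepsilon|\alpha(z)-\alpha(z+\varepsilon)|\,dz\le2t\norm{\alpha}.
\]
By Cauchy--Schwarz, $1/\I(t)\le\int_0^1k(z)^2q(z)z^{-1}dz+4\sim q(0)\log(1/\varepsilon)$. Therefore $1/\I(t)\sim q(0)\log(1/t)/(1+s)$. Theorem~\ref{thm:main} gives the result in all three cases.
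\end{proof}

\end{document}
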